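\documentclass[authoryear,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\T}{^\top}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Inference for high-dimensional location--scale expectile regression beyond square-root sparsity}
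\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing de-biased tests for expectile regression require the sparsity $s$ to be below $\sqrt n$. We find the largest possible sparsity exponent for location--scale errors at any level $\tau\ne1/2$. The scale is an arbitrary function bounded away from zero and infinity, and the innovation is sub-Gaussian with an unknown Lipschitz density. The design is well conditioned and sub-Gaussian with a variance bound on quadratic forms, and one column of its precision matrix is known or accurately estimated. Suppose that $s$ is known, $p\ge n$, $s\le p^{1/2-c}$ and $s\ln p\le n^{1-c}$. For centred covariates, we construct an honest confidence interval for one coefficient with length of order $n^{-1/2}+n^{o(1)}(s\ln p/n)^{3/2}$. Apart from the factor $n^{o(1)}$, this cannot be improved even for a fully known design, so the exponent for root-$n$ inference is $2/3$. With an intercept, the optimal length has one more term, $h\,s\ln p/n$, where $h$ is the loading of the inverse scale on the covariate of interest. One interval adapts to $h$. The construction takes exponential time, and we prove that algorithms making polynomially many statistical queries cannot pass the exponent $1/2$ when $p$ is polynomial in $n$.
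\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Regression problems with more covariates than observations are routine in genetics and finance, and their noise is seldom homoscedastic. Expectile regression \citep{NP87} describes the effect of a covariate at different levels of the response while keeping a piecewise quadratic loss. Its penalized versions are well understood as estimators; see \citet{GZ16}, \citet{ZCZ18} and \citet{MTWZ24}.

A penalized estimator has to be corrected for bias before it is used in a test. The de-biased method of \citet{ZZ14}, \citet{VBRD14} and \citet{JM14} does this when $s\ln p=o(\sqrt n)$, where $s$ of the $p$ coefficients are nonzero. For least squares the role of this condition is known. It is necessary when the design covariance is unknown and unstructured \citep{CG17}. It can be relaxed to nearly linear sparsity when the relevant column of the precision matrix is known or sparse enough \citep{CG17,JM18,BZ22}. Other losses are treated by \citet{JV16}, and quantile regression by \citet{BCK19}, \citet{GW23} and \citet{SX25}.

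For expectiles, \citet{LLZZ24} built a de-biased Wald test from weighted node-wise regressions. They assume a sparse inverse Hessian, and their main example of heteroscedasticity is the location--scale model with a linear or non-parametric scale. Their bound on the remainder is at least of order $s^2\ln p/n$. \citet{MTWZ24} conjectured that a related score test is valid when $s\ln p=o(\sqrt n)$ and the node-wise direction is equally sparse, and \citet{CW26} study streaming data. We know of no uniformly valid procedure that passes $\sqrt n$ for $\tau\neq1/2$ under unknown heteroscedasticity. It has thus been unclear whether a sparse inverse Hessian does for expectiles what it does for the mean.

In this paper we answer that question for the location--scale model. The scale may be any function bounded away from zero and infinity, and the innovation is sub-Gaussian with an unknown Lipschitz density. The design satisfies conditions that hold for well-conditioned Gaussian covariates, and the node-wise direction is known or accurately estimated. Put $\delta=\sqrt{s\ln p/n}$, and suppose that $s$ is known, $p\ge n$, $s\le p^{1/2-c}$ and $s\ln p\le n^{1-c}$. There are three contributions.

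First, we construct a second-order de-biased estimator whose remainder is $n^{o(1)}\delta^3$ for centred covariates. Its Wald test is valid for $s\ln p\le n^{2/3-c}$, although the scale function cannot be estimated consistently. With an intercept the remainder also contains $h\delta^2$, where $h$ is the loading of the inverse scale on the covariate of interest. Our confidence interval adapts to $h$.

Second, we show that both terms are unavoidable at every level $\tau\ne1/2$, even when the law of the design is known. The sparsity exponent for root-$n$ inference is therefore exactly $2/3$ for centred covariates. With an intercept it is $2/3$ when $h=0$ and $1/2$ in the worst case over $h$.

Third, we show that the gain has a computational price. Our estimator searches over exponentially many sparse directions. An algorithm that makes $\exp(n^{o(1)})$ statistical queries cannot produce honest root-$n$ intervals once $s\ge n^{1/2+c}$. With an intercept it fails even at a law under which the response is independent of the covariates.

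Several ideas come from earlier work. Estimating a second-order bias goes back at least to \citet{RLTV08}. The exponent $2/3$ occurs as a sufficient condition in \citet{MSZ18}, who use non-Gaussian treatment residuals in a partially linear mean model. It also occurs in \citet{BZ22}, as the point beyond which the de-biased Lasso needs a degrees-of-freedom adjustment. In neither case is it shown to limit all procedures. Our lower bounds use the sparse mixtures of \citet{CG17}, the hidden-direction calculation of \citet{DKS17} and the correlation argument of \citet{FGRVX17}. The computational obstacle resembles that of sparse principal components \citep{BR13}; \citet{XH26} find computational barriers for linear functionals in mean regression. What is specific to our problem is the estimate of the second-order term without knowledge of the scale or the innovation law, and the family of scale functions in the lower bound.

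Section~\ref{sec2} describes the model and Section~\ref{sec3} the estimator. Section~\ref{sec4} states the assumptions and results, and Section~\ref{sec5} concludes. All proofs are in the Appendix.

{\bf Notations}. We write $\|\cdot\|_q$ for the $l_q$ norm, $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_F$ for the Frobenius norm and $\be_j$ for the $j$-th basis vector. The standard normal density is $\varphi$. The $k$-fold product of a law $P$ is $P^k$, and ${\rm TV}$ is total variation distance. Throughout, $\lambda=\sqrt{\ln p/n}$ and $\delta=\sqrt s\,\lambda$.

\section{Location--scale expectile regression and the inference problem}\label{sec2}

Fix $\tau\in(0,1)$. The expectile weight, loss and score are
\[
w(u)=|\tau-\mathbb I(u<0)|,\qquad \rho_\tau(u)=w(u)u^2,\qquad \psi(u)=w(u)u .
\]
We observe $n$ independent copies of $(\bX,y)$, where $\bX=(x_1,\dots,x_p)\T$ and
\begin{equation}\label{model}
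y=\bX\T\bb^*+\epsilon,\qquad \epsilon=\sigma(\bX)z,\qquad z\text{ is independent of }\bX,\qquad \E[\psi(z)]=0 .
\end{equation}
The scale $\sigma=\sigma(\bX)>0$ and the density $f$ of $z$ are unknown. An intercept is represented by a constant coordinate of $\bX$.

Since $\psi(\sigma z)=\sigma\psi(z)$, the conditional $\tau$-expectile of $y$ is $\bX\T\bb^*$. The weight $w(\epsilon)=w(z)$ is independent of $\bX$, so the generalized Hessian does not involve the scale:
\[
\E[w(\epsilon)\bX\bX\T]=\kappa\bS,\qquad \kappa=\E[w(z)],\qquad \bS=\E[\bX\bX\T].
\]
We focus on $\beta_1^*$ and take as given a vector $\bv$ with $\|\bv-\bS^{-1}\be_1\|_2\le\xi$.

\begin{remark}\label{rem1}
If $x_1$ is a randomized treatment with mean zero and variance one, then $\bv=\be_1$ and $\xi=0$, whatever the covariance of the other covariates. If $\bS^{-1}\be_1$ has $s_1$ nonzero entries, an unweighted node-wise Lasso has error $O_p(\sqrt{s_1\ln p/n})$ under the conditions of \citet{VBRD14}. It can be run on a separate part of the sample and then conditioned on. Nothing is assumed about the sparsity of the other columns of $\bS^{-1}$.
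\end{remark}

Fix $\alpha\in(0,1/2)$. An interval is \emph{honest} over a class $\cP$ if it covers $\beta_1^*$ with probability at least $1-\alpha$ under every $P\in\cP$. As in \citet{CG17}, for $\cP'\subseteq\cP$ we put
\[
\mathcal L(\cP',\cP)=\inf_{I\text{ honest over }\cP}\ \sup_{P\in\cP'}\E_P|I| .
\]
We also consider ${\sf H}_0:\mathbf R\bb^*_{\mathcal J}=\boldsymbol c$, where $\mathcal J$ is a fixed set of coordinates and $\mathbf R$ is a fixed matrix of full row rank $p_0$.

\section{The second-order de-biased method under the expectile framework}\label{sec3}

\subsection{The second-order bias}

The function $G(t)=\E[\psi(z-t)]$ satisfies $G(0)=0$, $G'(0)=-\kappa$ and $G''=(2\tau-1)f$. Suppose that $f$ is Lipschitz and $\sigma$ is bounded below. Then, uniformly in $a\in\mathbb R$,
\begin{equation}\label{taylor}
\E[\psi(\epsilon-a)\mid\bX]=\sigma G(a/\sigma)=-\kappa a+(\tau-\tfrac12)f(0)\frac{a^2}{\sigma}+O(|a|^3),
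\end{equation}
and the left side is also $-\kappa a+O(a^2)$. Define
\[
\E_0[g]=\frac{\E[g(\bX)/\sigma(\bX)]}{\E[1/\sigma(\bX)]},\qquad f_\epsilon(0)=f(0)\,\E[1/\sigma(\bX)].
\]
Here $f_\epsilon$ is the marginal density of $\epsilon$, and $\E_0$ is conditional expectation given $\epsilon=0$ when $f(0)>0$. For an instrument $V=V(\bX)$ and an estimation error $\bD$, \eqref{taylor} gives
\begin{equation}\label{bias}
\E[V\psi(\epsilon-\bX\T\bD)]=-\kappa\,\E[V\bX\T]\bD+(\tau-\tfrac12)f_\epsilon(0)\,\bD\T\bQ^*\bD+O(\|\bD\|_2^3),
\end{equation}
where $\bQ^*=\E_0[V\bX\bX\T]$. The usual correction removes the linear term. The quadratic term can be as large as $\delta^2$, and we shall estimate it.

The vector $\bD$ is itself too small to be estimated. However,
\begin{equation}\label{split}
\bQ^*=\E_0[V]\,\bS+\bQ^\circ,\qquad \bQ^\circ=\E_0[V(\bX\bX\T-\bS)],
\end{equation}
and under our assumptions $\|\bQ^\circ\|_F$ is bounded for every scale function. For a matrix $\bQ$ of bounded Frobenius norm, the whole vector $\bQ\bD$ can be estimated as accurately as one coordinate. The first term of \eqref{split} is governed by the \emph{loading}
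\[
h(P)=\bigl|\E_0[\bv\T\bX]\bigr| .
\]
If $\E[\bX]=\boldsymbol0$, we can remove that term by subtracting a constant from $\bv\T\bX$, which leaves the linear term of \eqref{bias} unchanged.

\subsection{The second-order matrix from moment extrapolation}\label{sec32}

We need $\E_0[g]$ for $\exp\{O(s\ln p)\}$ functions $g$. The usual bias--variance calculation for kernel smoothing at $\epsilon=0$ gives accuracy $\delta^{2/3}$, which is not enough. We use instead the identity
\[
\frac{\E[g\,|\epsilon|^\zeta]}{\E[|\epsilon|^\zeta]}=\frac{\E[g\,\sigma^\zeta]}{\E[\sigma^\zeta]},\qquad 1\le\zeta\le2,
\]
in which the law of $z$ has cancelled. The right side is defined for all $\zeta$ and equals $\E_0[g]$ at $\zeta=-1$.

Let $K$ be the least integer with $K!\ge n$, and put $\zeta_k=1+k/K$ for $0\le k\le K$. Take a block of data with residuals $\hat\epsilon_i$ and divide it into $\lceil40s\ln p\rceil$ groups of equal size, discarding any leftover. Let $\hat a_k(g)$ be the median of the group averages of $g(\bX_i)|\hat\epsilon_i|^{\zeta_k}$. Let $[1/M,M]$ be the assumed range of $\sigma$ and $B$ a tuning constant. Among signed measures $\mu$ of total variation norm at most $B$ and probability measures $\nu$, both on $[1/M,M]$, minimize
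\begin{equation}\label{lp}
\max_{0\le k\le K}\Bigl|\hat a_k(1)\int x^{\zeta_k}\,d\mu-\hat a_k(g)\int x^{\zeta_k}\,d\nu\Bigr| .
\end{equation}
With a minimizing pair, define
\[
\hat\E_0[g]=\int x^{-1}d\mu\Big/\int x^{-1}d\nu .
\]

For each set of $2s+1$ coordinates, take a $1/4$-net of the unit vectors supported on it, with at most $9^{2s+1}$ points. Let $\mathcal U$ be the union of these nets. Let $\hat\bQ$ be a symmetric matrix attaining
\begin{equation}\label{fit}
\hat r=\min_{\|\bQ\|_F\le B}\ \max_{\bu\in\mathcal U}\bigl|\bu\T\bQ\bu-\hat\E_0[V(\bu\T\bX)^2]\bigr| .
\end{equation}
The residual $\hat r$ measures the part of the quadratic bias that we do not correct.

\subsection{Testing procedure}\label{sec33}

Split the sample into four blocks of size $N=\lfloor n/4\rfloor$, and write $\PP_k$ for the average over block $k$. The procedure has a \emph{plain} version and, for centred covariates, a \emph{recentred} version. Ties are broken measurably.

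\begin{itemize}
\item Step 1: Minimize $\PP_1[\rho_\tau(y-\bX\T\bb)]/2+B_0\lambda\|\bb\|_1$. Keep the $s$ entries of largest magnitude to obtain $\hat\bb$, and put $\hat\epsilon=y-\bX\T\hat\bb$.

\item Step 2: Compute
\[
\hat\kappa=\PP_2[w(\hat\epsilon)],\qquad
\hat f=\frac{\PP_2[\mathbb I(|\hat\epsilon|\le\delta)]}{2\delta},\qquad
\tilde\bb=\hat\bb+\be_1\frac{\PP_2[\bv\T\bX\psi(\hat\epsilon)]}{\hat\kappa},
\]
and put $\tilde\epsilon=y-\bX\T\tilde\bb$. Set $V=\bv\T\bX-\hat c$. In the plain version $\hat c=0$. In the recentred version $\hat c=\hat\E_0[\bv\T\bX]$, computed from block 2.

\item Step 3: Compute $\hat\bQ$ and $\hat r$ in \eqref{fit} from block 3.

\item Step 4: Choose vectors $\bA_i\in\mathbb R^p$, one for each observation in block 4, to minimize
\begin{equation}\label{jm}
\lambda^{-1}\max_{j}\bigl\|\PP_4[\bA x_j]-\hat\bQ\be_j\bigr\|_2+\bigl(\PP_4\|\bA\|_2^2\bigr)^{1/2}.
\end{equation}
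This is a vector-valued form of the program of \citet{JM14}, and it does not use the responses in block 4. Put $\hat{\boldsymbol d}=-\PP_4[\bA\psi(\tilde\epsilon)]/\hat\kappa$, and let $\hat\bD$ minimize $\|\hat\bQ\boldsymbol b-\hat{\boldsymbol d}\|_2$ over $\|\boldsymbol b\|_2\le B\delta$.

\item Step 5: The second-order de-biased estimator is
\begin{equation}\label{est}
\check\beta_1=\tilde\beta_1+\hat\kappa^{-1}\Bigl\{\PP_4[V\psi(\tilde\epsilon)]-(\tau-\tfrac12)\hat f\,\hat\bD\T\hat\bQ\hat\bD\Bigr\}.
\end{equation}
To test ${\sf H}_0$, repeat Steps 2--5 for each $j\in\mathcal J$, using the same blocks and a direction $\bv_j$ for coordinate $j$. Collect the instruments in a vector $\boldsymbol V$, and put
\[
\hat{\boldsymbol\Omega}=\hat\kappa^{-2}\PP_4[\boldsymbol V\boldsymbol V\T\psi(\hat\epsilon)^2],\qquad
T_{\mathbf R}=N(\mathbf R\check\bb_{\mathcal J}-\boldsymbol c)\T(\mathbf R\hat{\boldsymbol\Omega}\mathbf R\T)^{-1}(\mathbf R\check\bb_{\mathcal J}-\boldsymbol c).
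\]
Reject when $T_{\mathbf R}$ exceeds the upper $\alpha$-quantile of $\chi^2(p_0)$.
\end{itemize}

\section{Assumptions and statistical results}\label{sec4}

\subsection{Assumptions}

\begin{assumption}\label{as1}
Model \eqref{model} holds with $\|\bb^*\|_0\le s$ and $\|\bv-\bS^{-1}\be_1\|_2\le\xi$. For a constant $M\ge2$:\\
(i) $\lambda_{\min}(\bS)\ge1/M$, and $\E\exp\{(\bu\T\bX)^2/M^2\}\le2$ for every unit vector $\bu$;\\
(ii) $\Var(\bX\T\bQ\bX)\le M\|\bQ\|_F^2$ for every symmetric matrix $\bQ$;\\
(iii) $\sigma$ is a measurable function with values in $[1/M,M]$;\\
(iv) $\E\exp(z^2/M^2)\le2$, and $f$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as2}
As $n\to\infty$, we have $p\ge n$, $s\ge3$, $\xi\to0$, and $s\ln p\le n^{1-c_0}$ for a constant $c_0>0$.
\end{assumption}

Conditions (i) and (ii) hold for well-conditioned linear images of independent standardized sub-Gaussian variables, with or without an added constant coordinate. No smoothness or sparsity is required of $\sigma$, and no minimum signal strength of $\bb^*$. Condition (iv) implies $f\le\sqrt M$. Compared with \citet{LLZZ24}, we assume more about the tails, the design and the form of the errors, and we allow much larger $s$.

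Let $\cP$ be the class of laws satisfying Assumption~\ref{as1}, and put
\[
\cP(h)=\{P\in\cP:h(P)\le h\},\qquad \cP_{\rm c}=\{P\in\cP:\E[\bX]=\boldsymbol0\}.
\]
We analyze the plain version over $\cP$, with $\bar h=h(P)$, and the recentred version over $\cP_{\rm c}$, with $\bar h=0$. The tuning constants $B_0$ and then $B$ are taken large enough in terms of $\tau$ and $M$. The constants $c,C>0$ depend only on these and on $c_0$ and $\alpha$, unless stated otherwise. All statements hold for sufficiently large $n$, and all $O_p$ terms are uniform over the class.

\subsection{Preliminary theoretical results}

The first result collects standard bounds.

\begin{proposition}\label{prop1}
(The initial and one-step estimators). Under Assumptions~\ref{as1} and \ref{as2}, the event $\mathcal E_1=\{\|\hat\bb-\bb^*\|_2\le C\delta\}$ has probability at least $1-C/p$. Moreover,
\[
\hat\kappa-\kappa=O_p(\delta),\qquad \hat f-f_\epsilon(0)=O_p\{\delta+(n\delta)^{-1/2}\},\qquad
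\tilde\beta_1-\beta_1^*=O_p(n^{-1/2}+\xi\delta+\delta^2).
\]
\end{proposition}

The next lemma shows that the extrapolation loses only a sub-polynomial factor. Its last step is classical polynomial extrapolation; see \citet{DT19} for that subject.

\begin{lemma}\label{lem1}
(Conditional means at zero error). Let Assumptions~\ref{as1} and \ref{as2} hold. Let $\hat\E_0$ be computed from block 2 or 3, condition on the earlier blocks, and suppose that $\mathcal E_1$ holds. Let $\mathcal G$ be a family of at most $(9p)^{2s+1}$ functions with $\E[g^4]\le B^4$. There is a constant $C_*$ such that, with probability at least $1-1/p$,
\[
\max_{g\in\mathcal G}\bigl|\hat\E_0[g]-\E_0[g]\bigr|\le\ell_n\delta,\qquad \ell_n=\exp\Bigl(\frac{C_*\ln n}{\ln\ln n}\Bigr)=n^{o(1)} .
\]
\end{lemma}

\begin{proposition}\label{prop2}
(The quadratic term). Let Assumptions~\ref{as1} and \ref{as2} hold, and put $\bD=\tilde\bb-\bb^*$. Then $\E[\hat r]\le C(\bar h+\ell_n\delta)$. With probability tending to one,
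\[
\bigl|\hat\bD\T\hat\bQ\hat\bD-\bD\T\bQ^*\bD\bigr|\le C(\hat r+\ell_n\delta)\delta^2+O_p(\delta^3+\delta n^{-1/2}).
\]
\end{proposition}

\subsection{Main results}

\begin{theorem}\label{thm1}
(Second-order de-biased inference). Suppose that Assumptions~\ref{as1} and \ref{as2} hold.

(i) The estimator \eqref{est} satisfies
\[
\check\beta_1-\beta_1^*=\kappa^{-1}\PP_4[V\psi(\epsilon)]+O_p(1)\bigl(\delta n^{-1/2}+\xi\delta+\hat r\delta^2+\ell_n\delta^3\bigr).
\]

(ii) For a sufficiently large constant $C_\alpha$, the interval
\[
\check\beta_1\pm C_\alpha\bigl(n^{-1/2}+\xi\delta+\hat r\delta^2+\ell_n\delta^3\bigr)
\]
is honest over $\cP$ in the plain version and over $\cP_{\rm c}$ in the recentred version. Its expected length is at most $C(n^{-1/2}+\xi\delta+\bar h\delta^2+\ell_n\delta^3)$.

(iii) Suppose that, for each $j\in\mathcal J$, we have $\|\bv_j-\bS^{-1}\be_j\|_2\le\xi$ and $\sqrt n(\xi\delta+\bar h_j\delta^2+\ell_n\delta^3)\to0$, where $\bar h_j$ is defined from $\bv_j$. Then $T_{\mathbf R}\xrightarrow{d}\chi^2(p_0)$ under ${\sf H}_0$. The power tends to one if $\sqrt n\|\mathbf R\bb^*_{\mathcal J}-\boldsymbol c\|_2\to\infty$.
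\end{theorem}

For example, the Gaussian Toeplitz designs simulated by \citet{LLZZ24} are centred and have a tridiagonal precision matrix. Let $p$ be polynomial in $n$ and estimate $\bv_j$ as in Remark~\ref{rem1}. The recentred test is then valid for $s\le n^{2/3-c}$, for every scale and innovation satisfying Assumption~\ref{as1}(iii)--(iv).

The next theorem shows that no further correction can improve the exponent.

\begin{theorem}\label{thm2}
(Optimal length of honest intervals). Let $\tau\ne1/2$, $\bv=\be_1$ and $\xi=0$, and let $M$ be large enough in terms of $\tau$. Suppose that Assumption~\ref{as2} holds and $s\le p^{1/2-c_0}$. Then
\[
c\,(n^{-1/2}+\delta^3)\le\mathcal L(\cP_{\rm c},\cP_{\rm c})\le C\,(n^{-1/2}+\ell_n\delta^3),
\]
and, for all $0\le h\le1/2$,
\[
c\,(n^{-1/2}+h\delta^2+\delta^3)\le\mathcal L(\cP(h),\cP)\le C\,(n^{-1/2}+h\delta^2+\ell_n\delta^3).
\]
Each lower bound holds for one known design with $\bS=\mathbf I$. It consists of a random sign $x_1$, independent standard normal covariates and, in the second display, an intercept.
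\end{theorem}

Thus root-$n$ intervals exist over $\cP_{\rm c}$ if $s\ln p\le n^{2/3-c}$, and they do not exist if $s\ln p/n^{2/3}\to\infty$. The same is true on $\cP(0)$ for intervals that are honest over all of $\cP$. Taking $h=1/2$ shows that, with an intercept, the square-root barrier stands in the worst case even for a known design. At $\tau=1/2$ the score is linear, and neither $h\delta^2$ nor $\delta^3$ arises.

\begin{remark}
Few coordinates can have a large loading. Put $h_j=|\E_0[\be_j\T\bS^{-1}\bX]|$. Since $|\E_0[\bu\T\bX]|\le M^2\E|\bu\T\bX|\le C$ for unit vectors $\bu$, we have $\sum_jh_j^2=\|\bS^{-1}\E_0[\bX]\|_2^2\le C$. Hence $h_j\delta^2\le n^{-1/2}$ for all but $Cn\delta^4$ of the $p$ coordinates.
\end{remark}

\begin{remark}
\citet{LLZZ24} use their test to detect covariates that drive heteroscedasticity. For this purpose the intercept does no harm. If $x_1$ is randomized and enters neither the location nor the scale, then $\beta_1^*=0$ and $h(P)=0$. Reject this hypothesis when the plain interval is not contained in $(-r,r)$. By Theorem~\ref{thm1}(ii), if $r\gg n^{-1/2}+\ell_n\delta^3$, the test has size at most $\alpha+o(1)$. It has power at least $1-\alpha$ against every $P\in\cP$ with $|\beta_1^*|\ge r$. Under the conditions of Theorem~\ref{thm2}, the proof of that theorem shows that no test has nontrivial uniform power for $r=c\delta^3$.
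\end{remark}

Steps 1 and 2 take polynomial time and achieve the error $n^{-1/2}+\delta^2$ when $\xi=0$. Step 3 takes exponential time. We examine this gap in the statistical query model of \citet{FGRVX17}. An algorithm in this model submits functions $q(\bX,y)\in[0,1]$, adaptively and possibly at random. With $Pq=\E_P[q]$, a valid oracle may return any number within ${\rm tol}(Pq)$ of $Pq$, where
\[
{\rm tol}(x)=\max\bigl\{1/n,\ \sqrt{x(1-x)/n}\bigr\}.
\]
An interval produced in this way is called honest if it has the required coverage for every valid oracle.

\begin{theorem}\label{thm3}
(The square-root barrier for statistical queries). Suppose that the conditions of Theorem~\ref{thm2} hold and $s\ge\sqrt n$. Fix $\gamma\in(0,1/4)$, and let an interval be computed from at most $\exp(n^{\gamma/4})$ queries. If it is honest over $\cP_{\rm c}$, its expected length is at least $c\,s\,n^{-1-2\gamma}$ for some $P\in\cP_{\rm c}$ and some valid oracle. If it is honest over $\cP$, the same bound holds at a law in $\cP(0)$ under which $y$ is independent of $\bX$.
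\end{theorem}

\section{Conclusion}\label{sec5}

In location--scale expectile regression, knowledge of the node-wise direction helps, but less than it does for the mean. Under our assumptions, with centred covariates and $\tau\ne1/2$, there are three regimes. Below the sparsity exponent $1/2$, one de-biasing step gives root-$n$ inference. Between $1/2$ and $2/3$, root-$n$ inference is possible, but not with $\exp(n^{o(1)})$ statistical queries. Above $2/3$ it is impossible. With an intercept, the same picture holds for covariates on which the inverse scale has no loading.

Our bounds differ by the factor $\ell_n$, so we have determined the exponent of the threshold and not its exact order. The procedure uses $s$ and $M$ and is meant to show what is attainable, so we report no numerical study. Theorem~\ref{thm3} covers statistical query algorithms only. The scale functions behind the $\delta^3$ bound and Theorem~\ref{thm3} are rough and depend on about $s$ covariates. Efficient procedures may do better when the scale is known to be simpler.

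\section*{Appendix A: Proof of the main results}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{lemma}{0}

Put $\underline\tau=\min(\tau,1-\tau)$. We use without comment that $\kappa,\hat\kappa\in[\underline\tau,1]$, that $\psi$ is 1-Lipschitz, that $\|\bv\|_2\le C$, and that each moment of $\bu\T\bX$ is bounded over unit vectors $\bu$. When a block is analyzed, expectations are conditional on the earlier blocks.

\subsection{Proof of Proposition~\ref{prop1}}

Each $x_j\psi(\epsilon)$ is centred and sub-exponential. By Bernstein's inequality, $\|\PP_1[\bX\psi(\epsilon)]\|_\infty\le B_0\lambda/2$ with probability at least $1-2/p$. Let $\boldsymbol b$ be the error of the Lasso solution and $\mathcal A$ the support of $\bb^*$. Since $\rho_\tau(u-a)\ge\rho_\tau(u)-2\psi(u)a+\underline\tau a^2$, on that event
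\[
\underline\tau\,\PP_1[(\bX\T\boldsymbol b)^2]\le B_0\lambda\bigl(3\|\boldsymbol b_{\mathcal A}\|_1-\|\boldsymbol b_{\mathcal A^c}\|_1\bigr).
\]
We use the restricted eigenvalue theorem of \citet{RZ13}. Under Assumption~\ref{as1}(i) and $N\ge Cs\ln p$, with probability at least $1-2e^{-cN}$, every vector with $\|\boldsymbol b_{\mathcal A^c}\|_1\le3\|\boldsymbol b_{\mathcal A}\|_1$ satisfies $\PP_1[(\bX\T\boldsymbol b)^2]\ge c\|\boldsymbol b\|_2^2$. Hence $\|\boldsymbol b\|_2\le C\delta$. Passing to a best $s$-sparse approximation at most doubles the error. This proves the claim about $\mathcal E_1$.

Work on $\mathcal E_1$ and put $a=\bX\T(\hat\bb-\bb^*)$. As $f$ is bounded and Lipschitz,
\[
\E[w(\hat\epsilon)\mid\bX]=\kappa+O(|a|),\qquad
\frac{\Pr(|\hat\epsilon|\le\delta\mid\bX)}{2\delta}=\frac{f(0)}{\sigma}+O(\delta+|a|).
\]
The variances of $\hat\kappa$ and $\hat f$ are $O(1/n)$ and $O\{1/(n\delta)\}$, which gives their rates. By the first-order form of \eqref{taylor} and Chebyshev's inequality,
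\[
\PP_2[\bv\T\bX\psi(\hat\epsilon)]=-\kappa(\hat\beta_1-\beta_1^*)+O(\xi\delta+\delta^2)+O_p(n^{-1/2}).
\]
Since $(1-\kappa/\hat\kappa)(\hat\beta_1-\beta_1^*)=O_p(\delta^2)$, the last claim follows. \qed

\subsection{Proof of Lemma~\ref{lem1}}

For a measure $\mu$ write $\mu[\zeta]=\int x^\zeta d\mu$. Let $\nu^*$ be the law of $\sigma$, and for $g\in\mathcal G$ let $\mu^*(dx)=\E[g\,\mathbb I(\sigma\in dx)]$. The pair $(\mu^*,\nu^*)$ is feasible in \eqref{lp}, and $\E_0[g]=\mu^*[-1]/\nu^*[-1]$.

For $1\le\zeta\le2$ we have $\bigl||\epsilon-a|^\zeta-|\epsilon|^\zeta\bigr|\le2|a|(1+|\epsilon|+|a|)$. Therefore
\[
\E[g|\hat\epsilon|^\zeta]=\E|z|^\zeta\cdot\mu^*[\zeta]+O(\delta),\qquad \Var(g|\hat\epsilon|^\zeta)\le C .
\]
By Chebyshev's inequality, a group average is within $C\delta$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $p^{-5s}$; this is the usual median-of-means bound \citep{LM19}. At most $p^{4s}$ medians are involved. So, with probability at least $1-1/p$, for all $g$ and $k$,
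\[
\hat a_k(g)=\E|z|^{\zeta_k}\mu^*[\zeta_k]+O(\delta),\qquad \hat a_k(1)=\E|z|^{\zeta_k}\nu^*[\zeta_k]+O(\delta).
\]

For a feasible pair $(\mu,\nu)$ put $\Phi(\zeta)=\mu[\zeta]\nu^*[\zeta]-\mu^*[\zeta]\nu[\zeta]$. The $k$-th discrepancy in \eqref{lp} is $\E|z|^{\zeta_k}\Phi(\zeta_k)+O(\delta)$. The true pair has $\Phi=0$, so the minimum is $O(\delta)$. Also $\E|z|^{\zeta_k}\ge c$, because $f$ is bounded. The minimizing pair therefore satisfies $\max_k|\Phi(\zeta_k)|\le C\delta$.

The function $\Phi$ is the integral of $(xx')^\zeta$ against a signed measure on $[1/M,M]^2$ of norm at most $2B$. Hence $|\Phi^{(K+1)}|\le2BM^4(2\ln M)^{K+1}$ on $[-1,2]$. At the point $-1$, the $k$-th Lagrange basis polynomial for the nodes $\zeta_0,\dots,\zeta_K$ has absolute value at most $(3K)^K/\{k!(K-k)!\}$. These bounds sum to $(6K)^K/K!\le(6e)^K$. Lagrange's formula with remainder gives
\[
|\Phi(-1)|\le C(6e)^K\delta+\frac{2BM^4(6\ln M)^{K+1}}{(K+1)!}\le C^K\delta ,
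\]
since $1/K!\le1/n\le\delta$. Finally, $\hat\E_0[g]-\E_0[g]=\Phi(-1)/(\nu[-1]\nu^*[-1])$. The denominator is at least $M^{-2}$, and $K\le C\ln n/\ln\ln n$. \qed

\subsection{Proof of Proposition~\ref{prop2}}

\emph{The matrix.} Work on $\mathcal E_1$. In the recentred version, Lemma~\ref{lem1} gives $|\E_0[V]|=|\E_0[\bv\T\bX]-\hat c|\le\ell_n\delta\le1$ with probability at least $1-1/p$. In both versions we may thus assume that $|\E_0[V]|\le\bar h+\ell_n\delta$ and that $|\hat c|$ is bounded by a constant not depending on $B$. For large $B$, Lemma~\ref{lem1} then applies to the functions $V(\bu\T\bX)^2$. So there is an event $\mathcal E_2$, of probability at least $1-C/p$, on which these bounds hold and
\begin{equation}\label{net}
\max_{\bu\in\mathcal U}\bigl|\hat\E_0[V(\bu\T\bX)^2]-\bu\T\bQ^*\bu\bigr|\le\ell_n\delta .
\end{equation}
For a symmetric matrix $\bQ$, the Cauchy--Schwarz inequality and Assumption~\ref{as1}(ii) give
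\[
{\rm tr}(\bQ^\circ\bQ)=\E_0\bigl[V\{\bX\T\bQ\bX-\E[\bX\T\bQ\bX]\}\bigr]\le M^{5/2}(\E[V^2])^{1/2}\|\bQ\|_F .
\]
Hence $\|\bQ^\circ\|_F\le B$ for large $B$, and $\bQ^\circ$ is feasible in \eqref{fit}. By \eqref{split} and \eqref{net}, $\hat r\le C(\bar h+\ell_n\delta)$ on $\mathcal E_2$. We always have $\hat r\le BM^2$, and $1/p\le\delta$. This proves the bound on $\E[\hat r]$.

By Proposition~\ref{prop1}, $\Delta_1=o_p(\delta)$, so $\|\bD\|_2\le B\delta$ with probability tending to one. Assume this from now on. The vector $\bD$ is $(2s+1)$-sparse. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Therefore \eqref{fit} and \eqref{net} give
\begin{equation}\label{q1}
|\bD\T(\hat\bQ-\bQ^*)\bD|\le2(\hat r+\ell_n\delta)B^2\delta^2 .
\end{equation}

\emph{The vector $\hat\bQ\bD$.} Try $\bA_i=\hat\bQ\bS^{-1}\bX_i$ in \eqref{jm}. Then $\E[\bA x_j]=\hat\bQ\be_j$. Summing over the rows of $\hat\bQ\bS^{-1}$ shows that $\|\bA\|_2^2$ has sub-exponential norm at most $C\|\hat\bQ\bS^{-1}\|_F^2\le C$. Thus $\|\bA x_j\|_2$ also has bounded sub-exponential norm.

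We use Bernstein's inequality in Hilbert space \citep{PS86}. If $U_1,\dots,U_N$ are independent and centred, with $\E\|U_i\|^k\le k!\,b^k/2$ for all $k\ge2$, then
\[
\Pr\Bigl(\Bigl\|\sum_iU_i\Bigr\|\ge Nx\Bigr)\le2\exp\Bigl\{-\frac{Nx^2}{2b^2+2bx}\Bigr\}.
\]
Take $x=C\lambda$ and a union bound over $j$. It follows that the minimum in \eqref{jm} is $O_p(1)$.

Now let $\bA_i$ be the minimizer, and condition on the covariates of block 4. The variables $\psi(\tilde\epsilon_i)$ are independent, with bounded variances and means $-\kappa\bX_i\T\bD+O\{(\bX_i\T\bD)^2\}$. Hence
\begin{align*}
\bigl\|\PP_4[\bA\psi(\tilde\epsilon)]+\kappa\hat\bQ\bD\bigr\|_2
&\le\max_j\bigl\|\PP_4[\bA x_j]-\hat\bQ\be_j\bigr\|_2\|\bD\|_1\\
&\quad+\bigl(\PP_4\|\bA\|_2^2\bigr)^{1/2}\Bigl\{C\bigl(\PP_4[(\bX\T\bD)^4]\bigr)^{1/2}+O_p(n^{-1/2})\Bigr\}.
\end{align*}
This is $O_p(\delta^2+n^{-1/2})$, because $\lambda\|\bD\|_1\le C\delta^2$. Since $\hat\kappa-\kappa=O_p(\delta)$, we also have $\|\hat{\boldsymbol d}-\hat\bQ\bD\|_2=O_p(\delta^2+n^{-1/2})$. As $\bD$ is feasible in the definition of $\hat\bD$, the norm $\|\hat\bQ(\hat\bD-\bD)\|_2$ is at most twice this.Consequently,
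\[
\hat\bD\T\hat\bQ\hat\bD-\bD\T\hat\bQ\bD=(\hat\bD+\bD)\T\hat\bQ(\hat\bD-\bD)=O_p(\delta^3+\delta n^{-1/2}).
\]
Combining this with \eqref{q1} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm1}}

(i) Work on $\mathcal E_2\cap\{\|\bD\|_2\le B\delta\}$. In both versions $\hat c\,\E[\bX]=\boldsymbol0$, so $\E[V\bX\T]\bD=\bv\T\bS\bD=\Delta_1+O(\xi\delta)$. The variable $V\{\psi(\tilde\epsilon)-\psi(\epsilon)\}$ has variance $O(\delta^2)$, and $\E[V\psi(\epsilon)]=0$. By \eqref{bias},
\[
\PP_4[V\psi(\tilde\epsilon)]=\PP_4[V\psi(\epsilon)]-\kappa\Delta_1+(\tau-\tfrac12)f_\epsilon(0)\bD\T\bQ^*\bD+O_p(\delta n^{-1/2}+\xi\delta+\delta^3).
\]
Substituting in \eqref{est} gives
\begin{align*}
\check\beta_1-\beta_1^*&=\hat\kappa^{-1}\PP_4[V\psi(\epsilon)]+(1-\kappa/\hat\kappa)\Delta_1+O_p(\delta n^{-1/2}+\xi\delta+\delta^3)\\
&\quad+\frac{\tau-1/2}{\hat\kappa}\Bigl\{f_\epsilon(0)\bigl(\bD\T\bQ^*\bD-\hat\bD\T\hat\bQ\hat\bD\bigr)+\bigl(f_\epsilon(0)-\hat f\bigr)\hat\bD\T\hat\bQ\hat\bD\Bigr\}.
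\end{align*}
By Proposition~\ref{prop1}, replacing $\hat\kappa$ by $\kappa$ in the first term costs $O_p(\delta n^{-1/2})$. The second term is $O_p\{\delta(n^{-1/2}+\xi\delta+\delta^2)\}$. Since $|\hat\bD\T\hat\bQ\hat\bD|\le B^3\delta^2$, the last product is $O_p(\delta^3+\delta^{3/2}n^{-1/2})$. Proposition~\ref{prop2} bounds the remaining term.

(ii) The leading term in (i) is $O_p(n^{-1/2})$. So the ratio of $|\check\beta_1-\beta_1^*|$ to $n^{-1/2}+\xi\delta+\hat r\delta^2+\ell_n\delta^3$ is uniformly tight, which gives coverage. The length bound follows from the bound on $\E[\hat r]$.

(iii) By Proposition~\ref{prop2} and Markov's inequality, the remainder in (i) is $o_p(n^{-1/2})$ for each $j\in\mathcal J$. Condition on the first three blocks and on the events $\mathcal E_2$ for $j\in\mathcal J$. The vectors $\boldsymbol V_i\psi(\epsilon_i)$ are then i.i.d.\ and centred, with bounded fourth moments.

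Their covariance matrix has eigenvalues bounded away from zero. Indeed, $\E[\psi(\epsilon)^2\mid\bX]\ge c$. Also, since $\hat c_j\E[\bX]=\boldsymbol0$ and $\xi\to0$,
\[
\E[(\boldsymbol b\T\boldsymbol V)^2]\ge M^{-1}\Bigl\|\sum_jb_j\bv_j\Bigr\|_2^2\ge c\|\boldsymbol b\|_2^2 .
\]
The Lipschitz property of $\psi$ and Chebyshev's inequality show that $\kappa^2\hat{\boldsymbol\Omega}$ differs from this covariance matrix by $o_p(1)$. Both claims follow from Lyapunov's central limit theorem. \qed

\subsection{A least favourable family}

From now on $\tau\ne1/2$, and $\bX=(x_1,x_2,\bW\T)\T$ has independent coordinates. Here $x_1$ is a uniform sign and $\bW\sim\cN(\boldsymbol0,\mathbf I_{p-2})$. We take $x_2\sim\cN(0,1)$ for $\cP_{\rm c}$ and $x_2=1$ for $\cP$. In both cases $\bS=\mathbf I$, and Assumption~\ref{as1}(i)--(ii) holds with an absolute constant.

Let $m$ be such that $z\sim\cN(m,1)$ has $\E[\psi(z)]=0$. Then $m\neq0$, because $\tau\ne1/2$. Put $s'=s-2$. Draw $\bu$ uniformly from the vectors in $\mathbb R^{p-2}$ with $s'$ entries equal to $1/\sqrt{s'}$ and the rest zero, and write $Z=\bu\T\bW$.

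\begin{lemma}\label{lemA1}
Let a pair $(Z,O)$ with $Z\sim\cN(0,1)$ have a square-integrable density $\Lambda$ with respect to the product of its marginals. Let $P_{\bu}$ be the law of $(\bW,O)$ when $O$ is drawn from its conditional law given $Z=\bu\T\bW$. Let $\bar P$ have the same marginals, with $\bW$ and $O$ independent. Then, with $\varrho=\bu\T\bu'\in[0,1]$,
\[
\chi(\bu,\bu'):=\E_{\bar P}\Bigl[\frac{dP_{\bu}}{d\bar P}\frac{dP_{\bu'}}{d\bar P}\Bigr]-1\le\varrho\,\E\bigl[\E(Z\mid O)^2\bigr]+\varrho^2\|\Lambda-1\|^2 ,
\]
where $\|\cdot\|$ is the $L^2$ norm under the product of the marginals. If $\|\Lambda-1\|^2\le c_0\delta^2/3$, then ${\rm TV}(\E_{\bu}P_{\bu}^n,\bar P^n)\to0$.
\end{lemma}

\begin{proof}
Expand $\Lambda=1+\sum_{j\ge1}H_j(Z)g_j(O)$ in orthonormal Hermite polynomials. Then $g_1(O)=\E(Z\mid O)$, $\sum_j\E[g_j^2]=\|\Lambda-1\|^2$ and $\chi(\bu,\bu')=\sum_j\varrho^j\E[g_j^2]$. This gives the first claim, and also $\chi(\bu,\bu')\le\varrho\|\Lambda-1\|^2$.

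For independent $\bu$ and $\bu'$, the overlap $H=s'\varrho$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial \citep{H63}. Since $s\le3s'$, one plus the $\chi^2$ divergence of the mixture from $\bar P^n$ is
\[
\E\{1+\chi(\bu,\bu')\}^n\le\E\,[p^{c_0H}]\le\exp\{s^2p^{c_0}/(p-2)\}\to1 .\qedhere
\]
\end{proof}

The next lemma splits the normal law into two parts, one of which is almost exactly a noisy copy of the other.

\begin{lemma}\label{lemA2}
Fix an integer $J\ge2$. Let $\eta>0$ be small enough and $|a|\le\eta$, and let $\mathcal K$ denote convolution with $\cN(a,\eta)$. There is a function $\pi:\mathbb R\to[1/4,3/4]$ such that, with constants depending on $J$,
\[
|\pi(x)-\tfrac12|\le C\eta(1+x^2),\qquad
\Bigl|\int x\,\pi\varphi\Bigr|\le C(|a|+\eta^J),\qquad
\int\bigl|\mathcal K(\pi\varphi)-(1-\pi)\varphi\bigr|\le C\eta^J .
\]
\end{lemma}

\begin{proof}
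Let $\varphi_r$ be the density of $\cN(ra/\eta,1+r)$, so that $\mathcal K\varphi_r=\varphi_{r+\eta}$. Up to sign, $D_j=(I-\mathcal K)^j\varphi$ is a $j$-th difference of $r\mapsto\varphi_r$ with step $\eta$. For $j\le J$ this gives
\[
|D_j(x)|\le\eta^j\sup_{0\le r\le j\eta}|\partial_r^j\varphi_r(x)|\le C\eta^j(1+x^2)^je^{C\eta x^2}\varphi(x).
\]
Put $g=\sum_{j=0}^{J-1}2^{-j-1}D_j$. Summing the geometric series gives $(I+\mathcal K)g=\varphi-2^{-J}D_J$. The mean of $\varphi_r$ is linear in $r$, so $\int xD_j=0$ for $j\neq1$, and $\int xg=-a/4$.

Set $\pi=g/\varphi$ on $|x|\le\eta^{-1/4}$ and $\pi=1/2$ elsewhere. On the first set $\eta(1+x^2)\le2\sqrt\eta$. The bound on $D_j$ therefore gives the first claim and the range of $\pi$. Gaussian tails give $\int(1+|x|)|\pi\varphi-g|\le C\eta^J$, which yields the second claim. The third follows from
\[
\mathcal K(\pi\varphi)-(1-\pi)\varphi=(I+\mathcal K)(\pi\varphi-g)-2^{-J}D_J .\qedhere
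\]
\end{proof}

\begin{lemma}\label{lemA3}
Let $1/n\le t=o(1)$ and $0<\eta\le n^{-\gamma_0}$, where $\gamma_0>0$ is fixed. There are a number $\theta$ with $|\theta|\asymp t^2\eta$ and laws $P_{\bu}$, $P_*$ and $P_{\bu,D}$, $D>0$, for $(\bX,y)$ with the following properties. The constants $C$ may depend on $\gamma_0$.

(a) The laws $P_{\bu}$ are as in Lemma~\ref{lemA1} with $O=(x_1,x_2,y)$. They satisfy $\|\Lambda-1\|^2\le C(t^2+\eta^2)$ and $\E[\E(Z\mid O)^2]\le Ct^2$.

(b) Under $P_*$ the response is independent of $\bX$, and ${\rm TV}(\bar P,P_*)\le Cn^{-2}$. If $x_2=1$, then $P_*\in\cP(0)$ and it has $\beta_1^*=0$.

(c) Each $P_{\bu,D}$ satisfies Assumption~\ref{as1} with $\beta_1^*=\theta$. For every fixed $k$, the average of $P_{\bu,D}^k$ over $D\in[0,D_0]$ tends to $P_{\bu}^k$ in total variation as $D_0\to\infty$.
\end{lemma}

\begin{proof}
For $b\in\{1,2\}$ put $d_b=b-\sqrt{b^2-t^2\eta}$, and define
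\[
a=\frac{m(d_1+d_2)}{2t},\qquad \theta=\frac{m(d_2-d_1)}4 .
\]
Then $|a|\le|m|t\eta\le\eta$ and $\theta\sim-mt^2\eta/16$. Take $\pi$ from Lemma~\ref{lemA2} with $J\ge\max(2,2/\gamma_0)$, so that $\eta^J\le n^{-2}$.

Draw a label $L\in\{0,1\}$ with $\Pr(L=0\mid\bX)=\pi(Z)$. Let $b=1$ if $(x_1,L)$ is $(1,0)$ or $(-1,1)$, and let $b=2$ otherwise. The law $P_{\bu}$ is given by
\begin{equation}\label{alt}
y=\theta x_1+tZ+\sigma z,\qquad \sigma=b-Ld_b,\qquad z\sim\cN(m,1)\text{ independent of }(\bX,L).
\end{equation}

(a) Add $L$ to $O$. By Jensen's inequality this can only increase the two quantities to be bounded. Let $\phi_\sigma$ be the density of $\cN(0,\sigma^2)$, and put $y'=y-\theta x_1-m\sigma$. Then $\Lambda=AF$, where
\[
A=\frac{\Pr(L\mid Z)}{\Pr(L)}\in[\tfrac13,3],\qquad
F=\frac{\phi_\sigma(y'-tZ)}{\bar\phi(y')},\qquad \bar\phi(\cdot)=\E[\phi_\sigma(\cdot-tZ)\mid x_1,L].
\]
Since $A\ge1/3$, we have $\bar\phi\ge\phi_{\sqrt{\sigma^2+t^2}}/3\ge\phi_\sigma/4$. A variance is at most the second moment about any point. Hence, with expectations below taken under the joint law of $(x_1,L,Z)$,
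\begin{align*}
\|A(F-1)\|^2&\le3\,\E\int\frac{\{\phi_\sigma(x-tZ)-\bar\phi(x)\}^2}{\bar\phi(x)}\,dx
\le12\,\E\int\frac{\{\phi_\sigma(x-tZ)-\phi_\sigma(x)\}^2}{\phi_\sigma(x)}\,dx\\
&=12\,\E\bigl[e^{t^2Z^2/\sigma^2}-1\bigr]\le Ct^2 .
\end{align*}
By Lemma~\ref{lemA2}, $\|A-1\|\le C\eta$. The first Hermite coefficient of $A-1$ is $\E(Z\mid L)=O(|a|+\eta^J)=O(t)$. Both bounds in (a) now follow from $\Lambda-1=(A-1)+A(F-1)$.

(b) Let $\Gamma$ be the sub-probability law of $tZ$ on $\{L=0\}$. On $\{L=1\}$, the law of $tZ$ is $\Gamma*\cN(ta,t^2\eta)$ up to an error $C\eta^J$ in total variation. On that event $\sigma z\sim\cN(mb-md_b,\,b^2-t^2\eta)$. Up to the same error, the conditional law of $y$ is therefore
\begin{align*}
&\Gamma*\{\cN(\theta+m,1)+\cN(\theta+ta-md_2+2m,\,4)\}&&\text{given }x_1=1,\\
&\Gamma*\{\cN(-\theta+ta-md_1+m,\,1)+\cN(-\theta+2m,4)\}&&\text{given }x_1=-1 .
\end{align*}
These two measures coincide, because $ta-md_1=2\theta$ and $ta-md_2=-2\theta$.

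Let $P_*$ make $y$ independent of $\bX$, with the marginal law of $y$ in \eqref{alt}. Then ${\rm TV}(\bar P,P_*)\le Cn^{-2}$. If $x_2=1$, take the $\tau$-expectile of $y$ as the intercept and $\sigma\equiv1$. The innovation is sub-Gaussian. Its density is a mixture of normal densities with variances at least $1/2$, and so is Lipschitz. Finally, $h(P_*)=|\E[x_1]|=0$.

(c) Define $P_{\bu,D}$ by \eqref{alt} with $L=\mathbb I\{{\rm frac}(DZ)>\pi(Z)\}$, where ${\rm frac}$ is the fractional part. Now $\sigma$ is a function of $\bX$ with values in $[1/2,2]$, and $\bb^*=(\theta,0,t\bu\T)\T$. So Assumption~\ref{as1} holds.

Almost surely $Z_1,\dots,Z_k$ are linearly independent over the rationals. By the Kronecker--Weyl theorem, $({\rm frac}(DZ_i))_{i\le k}$ then equidistributes in $[0,1]^k$ as $D$ runs through $[0,D_0]$ and $D_0\to\infty$. The conditional law of $(L_1,\dots,L_k)$ given the covariates thus converges to its law under $P_{\bu}^k$. Dominated convergence gives convergence in total variation.
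\end{proof}

Replacing $x_1$ by $-x_1$ in $P_{\bu,D}$ gives a \emph{reflected} family with $\beta_1^*=-\theta$. This operation leaves the design law and $P_*$ unchanged.

\subsection{Proof of Theorem~\ref{thm2}}

The upper bounds are Theorem~\ref{thm1}(ii). For the lower bounds, suppose that two mixtures of $n$-fold product laws from the class have $\beta_1^*=\theta_0$ and $\beta_1^*=\theta_1$, and are within total variation distance $(1-2\alpha)/2$. Under either mixture, an honest interval contains both values with probability at least $(1-2\alpha)/2$. Its expected length is then at least $c|\theta_1-\theta_0|$. We apply this to each term.

\emph{The term $n^{-1/2}$.} Compare $y=z$ with $y=cn^{-1/2}x_1+z$, where $z\sim\cN(m,1)$ and $c$ is small. Both laws have $h(P)=0$.

\emph{The term $\delta^3$.} Apply Lemma~\ref{lemA3} with $\gamma_0=c_0/2$ and $t=\eta=c\delta$, where $c$ is small enough for the last claim of Lemma~\ref{lemA1} to apply. For large $D_0$, the mixture of $P_{\bu,D}^n$ over $\bu$ and $D$ is within $o(1)$ of $P_*^n$. The same is true of the reflected mixture, and $|\theta|\asymp\delta^3$. For $\cP_{\rm c}$, compare the two mixtures with each other. For $\cP(h)$, take $x_2=1$ and compare either of them with $P_*\in\cP(0)$.

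\emph{The term $h\delta^2$.} Take $x_2=1$, $z\sim\cN(m,1)$ and $b=1/(1+hx_1)\in[2/3,2]$. The law of $y=bz$ has $\beta_1^*=0$ and $h(P)=h$. With $t=c\delta$, consider the alternatives
\[
y=m\bigl(b-\sqrt{b^2-t^2}\bigr)+tZ+\sqrt{b^2-t^2}\,z .
\]
The first term is an affine function of $x_1$, and its slope has absolute value of order $ht^2$. So these laws belong to $\cP$ and have $|\beta_1^*|\asymp h\delta^2$. Under each of them $y\mid x_1\sim\cN(mb,b^2)$, so the law $\bar P$ of Lemma~\ref{lemA1} is exactly that of $y=bz$.

Given $x_1$, the pair $(Z,y)$ is normal with correlation $t/b$. Hence $\|\Lambda-1\|^2=\E[t^2/(b^2-t^2)]\le Ct^2$, and Lemma~\ref{lemA1} applies for small $c$. \qed

\subsection{Proof of Theorem~\ref{thm3}}

Apply Lemma~\ref{lemA3} with $t^2=sn^{-1-\gamma}$ and $\eta=n^{-\gamma}$, so that $|\theta|\asymp sn^{-1-2\gamma}$. Put $k=\lceil n^{\gamma/2}\rceil$. For each $\bu$, the overlap $H$ with a random $\bu'$ satisfies $\Pr(H\ge k)\le\{s^2/(p-2)\}^k\le e^{-k}$. We always have $\chi(\bu,\bu')\le1$. If $H<k$, then Lemma~\ref{lemA1} and $s\ge\sqrt n$ give
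\[
\chi(\bu,\bu')\le C\bigl(t^2k/s+\eta^2k^2/s^2\bigr)\le Cn^{-1-\gamma/2}.
\]

Fix a query $q$ and put $d_{\bu}=P_{\bu}q-\bar Pq$. Call $\bu$ \emph{exposed} if $|d_{\bu}|\ge{\rm tol}(P_{\bu}q)/2$. For an exposed $\bu$,
\[
\Var_{\bar P}(q)\le\bar Pq(1-\bar Pq)\le P_{\bu}q(1-P_{\bu}q)+|d_{\bu}|\le6nd_{\bu}^2 .
\]
Suppose that the exposed $\bu$ with $d_{\bu}>0$ have prior mass $\omega>0$. Let $\bar d>0$ and $\bar\chi$ be the averages of $d_{\bu}$ and $\chi(\bu,\bu')$ over this set. The Cauchy--Schwarz inequality gives $\bar d^{\,2}\le\Var_{\bar P}(q)\,\bar\chi\le6n\bar d^{\,2}\bar\chi$. Therefore
\[
\frac1{6n}\le\bar\chi\le Cn^{-1-\gamma/2}+\frac{e^{-k}}{\omega},
\]
and $\omega\le12ne^{-k}$. The same bound holds for $d_{\bu}<0$.

Fix the random seed of the algorithm and answer every query with $P_*q$. This determines a list of at most $\exp(n^{\gamma/4})$ queries and an output $I_*$. With prior probability $1-o(1)$, none of these queries exposes $\bu$. In that case Lemma~\ref{lemA3}(b) shows that every query in the list satisfies the strict inequality
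\[
|P_*q-P_{\bu}q|<{\rm tol}(P_{\bu}q).
\]
Apply Lemma~\ref{lemA3}(c) to the one- and two-fold products. It shows that $P_{\bu,D}q\to P_{\bu}q$ in mean square for $D$ uniform on $[0,D_0]$, as $D_0\to\infty$. Average over the seed and take $D_0$ large. Then, with probability $1-o(1)$ over the seed and $(\bu,D)$, all the answers $P_*q$ are valid for $P_{\bu,D}$.

Use the oracle that returns $P_*q$ when this is valid and the exact mean otherwise. With probability $1-o(1)$ the output under $P_{\bu,D}$ is $I_*$. Honesty gives $\Pr(\theta\in I_*)\ge1-\alpha-o(1)$, and the reflected family gives the same bound for $-\theta$. Hence $|I_*|\ge2|\theta|$ with probability at least $1-2\alpha-o(1)$.

For $x_2\sim\cN(0,1)$, this bounds the expected length under some $P_{\bu,D}\in\cP_{\rm c}$. For $x_2=1$, the interval $I_*$ is the output under $P_*\in\cP(0)$ with the exact oracle. \qed

\begin{thebibliography}{99}
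\bibitem[Bellec and Zhang(2022)]{BZ22} Bellec, P.C., Zhang, C.-H., 2022. De-biasing the lasso with degrees-of-freedom adjustment. Bernoulli 28, 713--743.
\bibitem[Belloni et al.(2019)]{BCK19} Belloni, A., Chernozhukov, V., Kato, K., 2019. Valid post-selection inference in high-dimensional approximately sparse quantile regression models. J. Amer. Statist. Assoc. 114, 749--758.
\bibitem[Berthet and Rigollet(2013)]{BR13} Berthet, Q., Rigollet, P., 2013. Complexity theoretic lower bounds for sparse principal component detection. Conference on Learning Theory.
\bibitem[Cai and Guo(2017)]{CG17} Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist. 45, 615--646.
\bibitem[Cao and Wang(2026)]{CW26} Cao, W., Wang, S., 2026. Debias online expectile regression for high-dimensional stream data and statistic inference. arXiv:2611.09431.
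\bibitem[Demanet and Townsend(2019)]{DT19} Demanet, L., Townsend, A., 2019. Stable extrapolation of analytic functions. Found. Comput. Math. 19, 297--331.
\bibitem[Diakonikolas et al.(2017)]{DKS17} Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. IEEE Symposium on Foundations of Computer Science.
\bibitem[Feldman et al.(2017)]{FGRVX17} Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y., 2017. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM 64(2).
\bibitem[Giessing and Wang(2023)]{GW23} Giessing, A., Wang, J., 2023. Debiased inference on heterogeneous quantile treatment effects with regression rank scores. J. R. Stat. Soc. B 85, 1561--1588.
\bibitem[Gu and Zou(2016)]{GZ16} Gu, Y., Zou, H., 2016. High-dimensional generalizations of asymmetric least squares regression and their applications. Ann. Statist. 44, 2661--2694.
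\bibitem[Hoeffding(1963)]{H63} Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.
\bibitem[Jankov\'a and van de Geer(2016)]{JV16} Jankov\'a, J., van de Geer, S., 2016. Confidence regions for high-dimensional generalized linear models under sparsity. arXiv:1610.01353.
\bibitem[Javanmard and Montanari(2014)]{JM14} Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869--2909.
\bibitem[Javanmard and Montanari(2018)]{JM18} Javanmard, A., Montanari, A., 2018. Debiasing the lasso: optimal sample size for Gaussian designs. Ann. Statist. 46, 2593--2622.
\bibitem[Li et al.(2024)]{LLZZ24} Li, X., Li, Y.-N., Zhang, L.-X., Zhao, J., 2024. Inference for high-dimensional linear expectile regression with de-biased method. arXiv:2401.07267.
\bibitem[Lugosi and Mendelson(2019)]{LM19} Lugosi, G., Mendelson, S., 2019. Mean estimation and regression under heavy-tailed distributions: a survey. Found. Comput. Math. 19, 1145--1190.
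\bibitem[Mackey et al.(2018)]{MSZ18} Mackey, L., Syrgkanis, V., Zadik, I., 2018. Orthogonal machine learning: power and limitations. International Conference on Machine Learning.
\bibitem[Man et al.(2024)]{MTWZ24} Man, R., Tan, K.M., Wang, Z., Zhou, W.-X., 2024. Retire: robust expectile regression in high dimensions. J. Econometrics 239. arXiv:2212.05562.
\bibitem[Newey and Powell(1987)]{NP87} Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. Econometrica 55, 819--847.
\bibitem[Pinelis and Sakhanenko(1986)]{PS86} Pinelis, I.F., Sakhanenko, A.I., 1986. Remarks on inequalities for large deviation probabilities. Theory Probab. Appl. 30, 143--148.
\bibitem[Robins et al.(2008)]{RLTV08} Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335--421.
\bibitem[Rudelson and Zhou(2013)]{RZ13} Rudelson, M., Zhou, S., 2013. Reconstruction from anisotropic random measurements. IEEE Trans. Inform. Theory 59, 3434--3447.
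\bibitem[Sun and Xia(2025)]{SX25} Sun, J., Xia, Y., 2025. Minimax rate-optimal inference for individualized quantile treatment effects in high-dimensional models. arXiv:2503.18523.
\bibitem[van de Geer et al.(2014)]{VBRD14} van de Geer, S., B\"uhlmann, P., Ritov, Y., Dezeure, R., 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. Ann. Statist. 42, 1166--1202.
\bibitem[Xie and Huang(2026)]{XH26} Xie, J., Huang, D., 2026. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\bibitem[Zhang and Zhang(2014)]{ZZ14} Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. B 76, 217--242.
\bibitem[Zhao et al.(2018)]{ZCZ18} Zhao, J., Chen, Y., Zhang, Y., 2018. Expectile regression for analyzing heteroscedasticity in high dimension. Statist. Probab. Lett. 137, 304--311.
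\end{thebibliography}
\end{document}
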